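# Accurate or Explainable: The Exact Trade-off for Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a model must give up predictive accuracy in order to be explained is a long-running question in explainable artificial intelligence (XAI). We answer it for Gaussian process regression (GPR) with integrated gradients, judging an explanation by its distance from the attributions of the true regression function. For an $s$-smooth function of $D\ge2$ features observed at $N$ points, GPR can attain the minimax rate for prediction, and it can attain the minimax rate for attribution. We prove that no single Gaussian process attains both. For every mean function, kernel and design, the prediction risk $P$ and a small attribution risk $A$ satisfy $NP^2A^{D/(s-1)}\ge c$, and this inequality is sharp. We then allow the hyperparameters to be learned by an arbitrary rule and determine, up to logarithmic factors, how many bits they need in order to reach a given pair of risks. The number jumps from zero to an explicit power of $N$ at the boundary of the inequality. Tuning the usual kernels therefore cannot remove the trade-off, while a sufficiently rich learned kernel can.

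**Keywords:** explainable AI, feature attribution, Gaussian processes, integrated gradients, minimax rates

## 1 Introduction

A model that is trained to predict is often also used to learn about the process that produced its data. A clinician who asks which measurements account for the difference between two prognoses wants to know about the disease, and an explanation of the fitted model serves as an estimate of the answer. It is often claimed that accuracy and explainability compete, and this claim has been disputed (Rudin, 2019). Posing explanation as estimation turns the dispute into a mathematical question.

GPR is a natural setting for this question. Butler et al. (2024) showed that the integrated gradients (IG) attributions of a Gaussian process (GP) are again GPs, and obtained their means and variances in closed form for common kernels. One fitted model thus supplies predictions and explanations for every input and every baseline. Their results describe the attributions under the model. They leave open how close these are to the attributions of the true function, and whether the model that predicts best also explains best.

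In this paper, we show that it does not, whatever the kernel. Over a Hölder class, a GP that predicts at the optimal rate estimates attributions no faster than the gradient can be estimated at a single point. Integrating along a path should make the problem easier by one dimension, and such a GP loses this entire advantage. The loss is not forced by the data, and we find how much kernel learning is needed to avoid it.

### 1.1 Related Work

IG was introduced by Sundararajan et al. (2017), and was applied to GPs by Seitz (2022) and Butler et al. (2024). Chau et al. (2023) treat Shapley values of GPs. Bilodeau et al. (2024) prove that complete, linear attributions can fail to reveal the behavior of a known model. Our concern is estimation from noisy data. In that direction, Whitehouse et al. (2026) study inference for SHAP. Karakulev and Singh (2027) compare prediction with the estimation of global feature importance in binary classification. They find at most a logarithmic gap between the two minimax rates, and obtain one classifier that serves both tasks.

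The minimax rates for a regression function and its derivatives are due to Stone (1980, 1982), and one bandwidth attains all of them. Chen and Gao (2025) show that integrating over a submanifold lowers the effective dimension, and our benchmark rate for a single attribution is of the same kind. Bickel and Ritov (2003) ask when one estimate can be optimal both for a function and for its functionals. Cai et al. (2007) study trade-offs between global and local risks. Closest to our setting, Tuo and Zou (2024) show that for kernel ridge regression with a Sobolev kernel, the best regularization for worst-case estimation of a linear functional differs from the best one for $L^2$ error. Their result concerns one family of kernels and does not exclude a better kernel.

Lower bounds for all linear estimators or all GPs are known for classes on which these methods already predict suboptimally (Donoho and Johnstone, 1998; Giordano et al., 2022). In our problem, GPs are optimal for each task separately.

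Our proofs use the $L^2$ smoothing property of the X-ray transform (Natterer, 1986), the energy increment argument of Frieze and Kannan (1999), and the stability of spline least squares (Demko et al., 1984; Huang, 2003).

### 1.2 Contributions

We find the frontier between prediction risk and attribution risk for GPs with fixed hyperparameters, up to constants. The lower bound holds for every kernel and every design.

We extend the frontier to learned hyperparameters. For each pair of target rates, we determine the necessary and sufficient number of bits, up to logarithmic factors. The lower bound does not depend on how the hyperparameters are chosen.

We construct a learned kernel whose posterior mean predicts at the minimax rate and, up to a logarithm, explains at the minimax rate for all inputs and baselines at once. A variant with a learned mean function runs in polynomial time for fixed $D$.

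## 2 The Feature Attribution Problem

Fix $D\ge2$, $s>1$ and $\sigma>0$, and let $\Omega=[0,1]^D$. We observe
$$
y_n=F(\mathbf x_n)+\varepsilon_n,\qquad \varepsilon_n\overset{iid}{\sim}\mathcal N(0,\sigma^2),\qquad n=1,\dots,N,
$$
at a fixed design $\mathbf x_1,\dots,\mathbf x_N\in\Omega$. Random designs are covered by conditioning. The unknown function lies in the unit ball $\mathcal F$ of $C^s(\Omega)$. That is, its derivatives up to order $\lceil s\rceil-1$ are bounded by one, and those of the highest order are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant one.

**Notation:** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $|\cdot|$ for the Euclidean norm. The vector of values of a function $H$ on the design is $H(\mathbf X)$. The empirical inner product is $\langle G,H\rangle_N=G(\mathbf X)^\top H(\mathbf X)/N$, and we apply it to vectors in $\mathbb R^N$ as well. Positive constants $c,C$ may change from line to line. They depend only on $D,s,\sigma$ and on the set $\mathcal U$ and constant $\kappa$ defined below. Throughout, $N$ is sufficiently large.

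### 2.1 Integrated Gradients and Their Risk

For an input $\mathbf x$ and a baseline $\tilde{\mathbf x}$, the IG attribution to feature $i$ is
$$
attr_i(\mathbf x,\tilde{\mathbf x}|F)=(x_i-\tilde x_i)\int_0^1\partial_iF\big(\tilde{\mathbf x}+t(\mathbf x-\tilde{\mathbf x})\big)\,dt .
$$
It is linear in $F$. For an estimator $\hat F$ with values in $C^1(\Omega)$, the worst-case error at one pair is
$$
r(\mathbf x,\tilde{\mathbf x})=\sup_{F\in\mathcal F}\mathbb E\max_i\big|attr_i(\mathbf x,\tilde{\mathbf x}|\hat F-F)\big| .
$$
Fix any nonempty open set $\mathcal U$ of pairs in the interior of $\Omega\times\Omega$. For example, the baseline may be confined to a small ball around the average feature vector. We compare the two risks
$$
\mathrm{Pred}(\hat F)=\sup_{F\in\mathcal F}\big(\mathbb E\|\hat F-F\|^2\big)^{1/2},\qquad
\mathrm{Expl}(\hat F)=\frac1{\mathrm{vol}(\mathcal U)}\int_{\mathcal U}r(\mathbf x,\tilde{\mathbf x})\,d\mathbf x\,d\tilde{\mathbf x}.
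$$
Our lower bounds apply to this average, and even to a single prescribed feature. Our upper bounds apply to every pair in $\Omega\times\Omega$ and every feature.

### 2.2 Motivation: Fitting at One Resolution

Consider a fit that resolves features of size $1/\lambda$. It has about $\lambda^D$ coefficients, each with variance $\lambda^D/N$. A segment meets about $\lambda$ of the basis functions, and each of these has an attribution of order one. We therefore expect
$$
\mathrm{Pred}\approx\lambda^{-s}+\sqrt{\lambda^D/N},\qquad
\mathrm{Expl}\approx\lambda^{1-s}+\sqrt{\lambda^{D+1}/N}.
$$
The two expressions are minimized at different resolutions,
$$
\lambda_0=N^{1/(2s+D)}\quad\text{and}\quad\lambda_1=N^{1/(2s+D-1)},
$$
where they are of order $N^{-p^*}$ and $N^{-a^*}$, respectively, with
$$
p^*=\frac{s}{2s+D},\qquad a^*=\frac{s-1}{2s+D-1}.
$$
The first is the classical minimax rate (Stone, 1982). The second cannot be improved either.

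**Proposition 1 (Benchmark for attributions).** *For every design and every estimator, $\mathrm{Expl}(\hat F)\ge cN^{-a^*}$.*

This calculation concerns only one type of fit. A nonstationary or anisotropic kernel could use many resolutions and orientations at once, and a learned kernel could adapt them to the data. The question is whether this freedom helps.

## 3 Gaussian Process Regression

A GPR model consists of a mean function $m\in C^1$, a kernel $k\in C^2$ and an assumed noise variance $\tau^2>0$. Its posterior mean is
$$
\hat F(\mathbf x)=m(\mathbf x)+\mathbf k(\mathbf x)^\top(\mathbf K+\tau^2\mathbf I)^{-1}\big(\mathbf y-m(\mathbf X)\big),
$$
where $\mathbf k(\mathbf x)=[k(\mathbf x,\mathbf x_n)]_n$ and $\mathbf K=[k(\mathbf x_n,\mathbf x_{n'})]_{n,n'}$. The mean of the attribution GP is the attribution of $\hat F$ (Butler et al., 2024). Our lower bounds use only the affine form
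$$
\hat F=g+S\mathbf y,\qquad g\in C^1(\Omega),\quad S:\mathbb R^N\to C^1(\Omega)\ \text{linear}. \tag{1}
$$
Adjoints and Hilbert–Schmidt norms of $S$ refer to the Euclidean norm on $\mathbb R^N$ and the norm of $L^2(\Omega)$.

### 3.1 Learned Hyperparameters

A **$b$-bit GP learner** consists of a list of at most $2^b$ GPR models, with posterior means $\hat F_\theta$, and a rule that selects an index $\hat\theta$. It reports $\hat F_{\hat\theta}$. The list may depend on $N,s,\sigma$ and the design, but not on $\mathbf y$. The rule is any measurable, possibly randomized, function of the data. A model with $d$ hyperparameters stored in double precision has $b=64d$. The case $b=0$ is a GP with fixed hyperparameters.

### 3.2 Projection Kernels

For $\lambda$ a power of two, let $V_\lambda$ be the space of tensor-product splines on $\Omega$ of degree $\lceil s\rceil+1$ with simple knots at spacing $1/\lambda$. These spaces are nested and consist of $C^2$ functions. We call a design **regular** if, for a fixed $\kappa$,
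$$
\kappa^{-1}\|H\|^2\le\|H\|_N^2\le\kappa\|H\|^2\qquad\text{for all }H\in V_\lambda\text{ and }\lambda\le N^{1/(D+1)}.
$$
By the matrix Chernoff inequality (Tropp, 2012), independent samples from a density bounded above and below form a regular design with probability tending to one.

Given a subspace $V\subset V_\lambda$ with a basis $(e_j)$ that is orthonormal for $\langle\cdot,\cdot\rangle_N$, define $k_V(\mathbf x,\mathbf x')=\sum_je_j(\mathbf x)e_j(\mathbf x')$. With $m=0$ and $\tau=\sigma$, the posterior mean is
$$
\hat F=\frac{N}{N+\sigma^2}\,\Pi_V\mathbf y, \tag{2}
$$
where $\Pi_V$ is the least squares projection onto $V$.

## 4 The Trade-off in GPR Models

We first state the result for fixed hyperparameters, and then our main theorem.

**Theorem 1 (No GP is optimal for both tasks).**

*(a) For every design, every GP with fixed hyperparameters and $\mathrm{Expl}(\hat F)\le c$ satisfies*
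$$
N\,\mathrm{Pred}(\hat F)^2\;\mathrm{Expl}(\hat F)^{D/(s-1)}\ge c .
$$

*(b) For a regular design and every $\lambda\in[\lambda_0,\lambda_1]$, there is a GP with $N\,\mathrm{Pred}(\hat F)^2\le C\lambda^D$ and $\sup r\le C\lambda^{1-s}$.*

The two ends of the range in (b) give the two minimax rates, and (a) shows that the curve between them cannot be crossed. The reason is that an attribution is sensitive to a ripple that runs along its segment. A GP with accurate attributions must respond to such ripples in all positions and directions. Together they fill a space of dimension about $\lambda^D$, and a linear method that responds to all of them also admits the noise in all of them.

A learned kernel could try to respond only to the ripples that are present. To state what this costs, we associate with target risks $P$ and $A$ the quantities
$$
\lambda_P=(NP^2)^{1/D},\qquad\lambda_A=A^{-1/(s-1)},\qquad
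B=A^{-2}\max\big\{\lambda_P^{D+1-2s},\,\lambda_A^{D+1-2s}\big\}.
$$
Here $\lambda_P$ is the resolution that prediction can afford, and $\lambda_A$ is the resolution that attribution needs.

**Theorem 2 (The number of bits that removes the trade-off).** *Let $P\ge N^{-p^*}$ and $A\ge N^{-a^*}$.*

*(a) Suppose $\lambda_P\le\lambda_A(\log N)^{-2/(s-1)}$. For every design, every $b$-bit GP learner with $\mathrm{Pred}\le P$ and $\mathrm{Expl}\le A$ has*
$$
b\ge B/(\log N)^C .
$$

*(b) Suppose $\lambda_P\le\lambda_A$, $A\ge(\log N/N)^{a^*}$, and the design is regular. There is a GP learner with $b\le CB(\log N)^4$ and $\mathrm{Pred}\le CP$ such that*
$$
\sup_{F\in\mathcal F}\mathbb E\sup_{\mathbf x,\tilde{\mathbf x},i}\big|attr_i(\mathbf x,\tilde{\mathbf x}|\hat F-F)\big|\le CA .
$$
*One such learner has zero prior mean and learns only the kernel. Another learns only the mean function and runs in time polynomial in $N$.*

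A function in $\mathcal F$ can contain about $A^{-2}\lambda^{D+1-2s}$ ripples of width $1/\lambda$ that each change an attribution by $A$. Part (a) shows that the hyperparameters must describe a fixed fraction of them. Part (b) shows that describing them is enough. The proofs are in Appendices A and B.

Say that a sequence of learners *attains* $(p,a)$ if $\mathrm{Pred}\le N^{-p+o(1)}$ and $\mathrm{Expl}\le N^{-a+o(1)}$.

**Corollary 1 (Phase diagram).** *Let the designs be regular, $0<p\le p^*$ and $0<a\le a^*$. If*
$$
2p+\frac{Da}{s-1}\le1, \tag{3}
$$
*then $(p,a)$ is attained with $b=0$. Otherwise, let*
$$
\beta(p,a)=\max\Big\{\frac{(D-1)a}{s-1},\ \ 2a+\frac{(D+1-2s)(1-2p)}{D}\Big\}.
$$
*Then $b\ge N^{\beta-o(1)}$ bits are necessary to attain $(p,a)$, and $b\le N^{\beta+o(1)}$ bits suffice.*

In particular, a learner that attains $p^*$ with at most $N^{(D-1)/(2s+D)}$ bits has $a\le(s-1)/(2s+D)$. This is the exponent for estimating the gradient at one point.

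### 4.1 SE and ARD-SE Kernels

The result extends to real-valued hyperparameters. Suppose that $\theta$ ranges over a subset of $[-N^C,N^C]^d$ and that
$$
\|\hat F_\theta-\hat F_{\theta'}\|_{C^1}\le N^C(1+|\mathbf y|)\,|\theta-\theta'|_\infty .
$$
Rounding $\hat\theta$ to an $N^{-C-2}$-net changes both risks by $O(1/N)$ and gives a learner with $b=O(d\log N)$.

The condition holds for the squared exponential (SE) kernel, with or without automatic relevance determination (ARD), when the amplitude, noise variance and length scales lie in $[N^{-C},N^C]$. Indeed, the kernel, its derivatives and $(\mathbf K+\tau^2\mathbf I)^{-1}$ are then polynomially bounded. No way of tuning these kernels can attain a pair outside (3). This includes marginal likelihood, cross-validation and rules designed specifically for attribution.

### 4.2 Random Feature GPs

Frequencies drawn independently of $\mathbf y$ do not count toward $b$. Conditional on them, the model has the form (1), so Theorem 1(a) applies however many features are used. If the frequencies are learned, as in Lázaro-Gredilla et al. (2010), they count as hyperparameters.

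### 4.3 Comments on Other Models

*Deep kernels.* Theorem 2(a) gives a lower bound on the size of the network in deep kernel learning (Wilson et al., 2016). To attain a pair outside (3), its weights must occupy $N^{\beta-o(1)}$ bits.

*Hierarchical priors.* Sampling $\hat\theta$ from its posterior is a randomized selection rule. By Jensen's inequality, the lower bounds also hold for the risks of a draw from the full hierarchical posterior. We make no claim about the posterior mean averaged over $\theta$.

*Other explanations.* The projection GP at resolution $\lambda_0$ estimates $F(\mathbf x)$ and $\nabla F(\mathbf x)$ at their optimal rates (Appendix B.1). Baseline Shapley values are averages of differences of function values, so this GP estimates them at the rate $N^{-p^*}$. The trade-off comes from the path integral in IG.

The worst-case function in our risks depends on $N$. For fixed kernels, the failure also occurs at a single typical function.

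**Corollary 2 (A single typical function).** *Let $\hat F_N$ be zero-mean GPs with fixed hyperparameters, which may vary with $N$, such that $\mathrm{Pred}(\hat F_N)=O(N^{-p^*})$. Let $a>(s-1)/(2s+D)$. For every $F$ outside a meagre subset of $C^s(\Omega)$,*
$$
\limsup_{N\to\infty}N^a\,\mathbb E\sup_{\mathbf x,\tilde{\mathbf x},i}\big|attr_i(\mathbf x,\tilde{\mathbf x}|\hat F_N-F)\big|=\infty .
$$

## 5 Examples

The table evaluates Corollary 1 in a few cases. The two middle columns refer to GPs with $N^{o(1)}$ bits.

| $(D,s)$ | $p^*$ | $a^*$ | best $a$ when $p=p^*$ | best $p$ when $a=a^*$ | $\beta(p^*,a^*)$ |
|---|---|---|---|---|---|
| $(2,2)$ | $1/3$ | $1/5$ | $1/6$ | $3/10$ | $7/30$ |
| $(2,3)$ | $3/8$ | $2/7$ | $1/4$ | $5/14$ | $11/56$ |
| $(3,2)$ | $2/7$ | $1/6$ | $1/7$ | $1/4$ | $1/3$ |
| $(6,2)$ | $1/5$ | $1/9$ | $1/10$ | $1/6$ | $5/9$ |

The differences between exponents shrink as $D$ grows, but the exponent of the additional data requirement does not. To reach attribution risk $A$, a GP that predicts optimally needs on the order of $A^{-(2s+D)/(s-1)}$ observations, while $A^{-(2s+D-1)/(s-1)}$ suffice. For twice differentiable functions, the ratio is of order $1/A$ in every dimension.

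## 6 Conclusion

For GPR with integrated gradients, accuracy and explainability do compete, and the frontier between them is the same for all kernels. The competition ends once the hyperparameters are rich enough to record the directional structure of the regression function, and we have found the size at which this happens.

These are worst-case results over a Hölder ball, and the worst function depends on the pair being explained. The lower bounds require the baseline to vary over an open set, however small. The constructions use knowledge of $s$, and we have not optimized the logarithmic factors.

## Appendix A. Proofs

Section A.1 constructs the test functions. Section A.2 proves Proposition 1, Theorem 1(a) and Corollary 2. Section A.3 proves Theorem 2(a), and Section A.4 proves Corollary 1. We work with feature $2$; any other feature is handled by relabeling.

### A.1 Ripples Along Segments

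**Lemma 1 (Test functions).** *For every $\lambda\ge C$ there is a random index $\omega$, a smooth function $\phi_\omega$ on $\Omega$ with $\|\phi_\omega\|=1$, and a probability measure $\nu_\omega$ on $\mathcal U$, with the following properties.*

*(i) For all $\mathbf x$ and $|\gamma|\le\lceil s\rceil+1$,*
$$
|\partial^\gamma\phi_\omega(\mathbf x)|\le C\lambda^{|\gamma|+(D-1)/2},\qquad\mathbb E|\partial^\gamma\phi_\omega(\mathbf x)|^2\le C\lambda^{2|\gamma|}.
$$

*(ii) For all $f\in L^2(\Omega)$, $\ \mathbb E\langle f,\phi_\omega\rangle^2\le C\lambda^{-D}\|f\|^2$.*

*(iii) The mixture $\mathbb E\nu_\omega$ has a density bounded by $C$, and for all $H\in C^1(\Omega)$,*
$$
|\langle H,\phi_\omega\rangle|\le C\lambda^{-(D+1)/2}\int|attr_2(\mathbf x,\tilde{\mathbf x}|H)|\,d\nu_\omega .
$$

*Proof.* Write points as $(u,\mathbf z)$, where $\mathbf z\in\mathbb R^{D-1}$ has coordinates $2,\dots,D$. The set $\mathcal U$ contains a pair that differs in both of the first two coordinates. After reflecting the first coordinate if needed, nearby pairs can be written as
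$$
\tilde{\mathbf x}=(u_0,\mathbf w+u_0\mathbf v),\qquad\mathbf x=(u_1,\mathbf w+u_1\mathbf v),\qquad u_0<u_1 .
$$
Choose disjoint compact intervals $I_0,I_1$ and cubes $Q',Q_v$ such that all pairs with $(u_0,u_1,\mathbf w,\mathbf v)\in I_0\times I_1\times Q'\times Q_v$ lie in $\mathcal U$, and $|v_2|\ge c$ on $Q_v$. The Jacobian of this parametrization has absolute value $(u_1-u_0)^{D-1}\ge c$. A change of variables gives
$$
attr_2(\mathbf x,\tilde{\mathbf x}|H)=v_2\int_{u_0}^{u_1}\partial_2H(u,\mathbf w+u\mathbf v)\,du .
$$

Let $u_0,u_1$ be independent with smooth densities supported in $I_0,I_1$, and put $\chi(u)=\mathbb P(u_0<u<u_1)$. Let $\rho$ be a smooth probability density supported in the unit ball of $\mathbb R^{D-1}$, and put $h=\partial_2\rho$. Let $\omega=(\mathbf w,\mathbf v)$ be uniform on $Q\times Q_v$, where $Q$ is concentric with $Q'$ and has half its side. Define
$$
\phi_\omega(u,\mathbf z)=c_0\lambda^{(D-1)/2}\chi(u)\,h\big(\lambda(\mathbf z-\mathbf w-u\mathbf v)\big),\qquad c_0^{-1}=\|\chi\|_2\|h\|_2 .
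$$
For large $\lambda$ this function is supported in the interior of $\Omega$, and it has unit norm.

The first bound in (i) is immediate. A given point lies in the support with probability at most $C\lambda^{-(D-1)}$, which gives the second.

For (iii), let $\nu_\omega$ be the law of the pair with parameters $(u_0,u_1,\mathbf w+\boldsymbol\xi/\lambda,\mathbf v)$, where $\boldsymbol\xi\sim\rho$ is independent of $u_0,u_1$. When $\omega$ is also random, these parameters have a bounded density, and hence so does the pair. Integration by parts in $z_2$ yields
$$
\int attr_2\,d\nu_\omega=v_2\iint\chi(u)\,\partial_2H(u,\mathbf z)\,\lambda^{D-1}\rho\big(\lambda(\mathbf z-\mathbf w-u\mathbf v)\big)\,d\mathbf z\,du=-\frac{v_2}{c_0}\lambda^{(D+1)/2}\langle H,\phi_\omega\rangle .
$$

For (ii), extend $f$ by zero and let $\Phi$ be the Fourier transform of $\chi f$. The function $\mathbf w\mapsto\int(\chi f)(u,\mathbf w+u\mathbf v)\,du$ has Fourier transform $\Phi(-\boldsymbol\eta\cdot\mathbf v,\boldsymbol\eta)$. By Plancherel's theorem,
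$$
\int_{\mathbb R^{D-1}}\langle f,\phi_{(\mathbf w,\mathbf v)}\rangle^2d\mathbf w=C\lambda^{-(D-1)}\int|\hat h(\boldsymbol\eta/\lambda)|^2\,|\Phi(-\boldsymbol\eta\cdot\mathbf v,\boldsymbol\eta)|^2\,d\boldsymbol\eta .
$$
Integrating first over the component of $\mathbf v$ parallel to $\boldsymbol\eta$, we have
$$
\int_{Q_v}|\Phi(-\boldsymbol\eta\cdot\mathbf v,\boldsymbol\eta)|^2d\mathbf v\le\frac C{|\boldsymbol\eta|}\int|\Phi(t,\boldsymbol\eta)|^2dt .
$$
Since $\hat h$ is bounded, Lipschitz and zero at the origin, $|\hat h(\boldsymbol\eta/\lambda)|^2\le C|\boldsymbol\eta|/\lambda$. Combining these bounds with Plancherel's theorem proves (ii). ∎

We record three consequences. First, the interpolation inequality
$$
\|H\|_{C^s}\le C\lambda^s\max_{|\gamma|\le\lceil s\rceil}\lambda^{-|\gamma|}\|\partial^\gamma H\|_\infty \tag{4}
$$
shows that $\pm\alpha_\lambda\phi_\omega\in\mathcal F$ for $\alpha_\lambda=c_1\lambda^{-s-(D-1)/2}$, with $c_1$ small.

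Second, for every design and every linear $S$, parts (i) and (ii) give
$$
\mathbb E|\phi_\omega(\mathbf X)|^2\le CN,\qquad\mathbb E|S^*\phi_\omega|^2\le C\lambda^{-D}\|S\|_{HS}^2 . \tag{5}
$$
The second bound follows by applying (ii) to the image under $S$ of each coordinate vector.

Third, let the true function $F$ be random and possibly dependent on $\omega$, with $(\omega,F)$ independent of the noise and of any randomization in $\hat F$. Conditioning on $(\omega,F)$ and applying (iii) gives
$$
\mathbb E\big[\mathbf 1\{F\in\mathcal F\}\,|\langle\hat F-F,\phi_\omega\rangle|\big]\le C\lambda^{-(D+1)/2}\,\mathrm{Expl}(\hat F). \tag{6}
$$

### A.2 Fixed Hyperparameters

*Proof of Proposition 1.* Take $\lambda=\lambda_1$, so that $\alpha_\lambda=c_1N^{-1/2}$, and let $F=\pm\alpha_\lambda\phi_\omega$ with a fair random sign. Given $\omega$, the total variation distance $T_\omega$ between the two laws of $\mathbf y$ is at most $\alpha_\lambda|\phi_\omega(\mathbf X)|/\sigma$. By (5), $\mathbb ET_\omega\le1/2$ if $c_1$ is small. The two-point inequality gives
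$$
\mathbb E|\langle\hat F-F,\phi_\omega\rangle|\ge\alpha_\lambda\mathbb E(1-T_\omega)\ge\alpha_\lambda/2 .
$$
Now (6) yields $\mathrm{Expl}(\hat F)\ge c\lambda_1^{1-s}=cN^{-a^*}$. ∎

*Proof of Theorem 1(a).* Write $\hat F$ in the form (1), and define
$$
r_0(\mathbf x,\tilde{\mathbf x})=\sup_{F\in\mathcal F}\big|attr_2(\mathbf x,\tilde{\mathbf x}|SF(\mathbf X)-F)\big| .
$$
The function $SF(\mathbf X)-F$ is half the difference of the biases at $F$ and at $-F$. Hence $r_0\le r$.

Suppose that the average of $r_0$ over $\mathcal U$ is at most $A$. Apply Lemma 1(iii) to $H=SF(\mathbf X)-F$ with $F=\alpha_\lambda\phi_\omega$, and average over $\omega$:
$$
\mathbb E\big|\langle S\phi_\omega(\mathbf X),\phi_\omega\rangle-1\big|\le C\lambda^{-(D+1)/2}A/\alpha_\lambda\le CA\lambda^{s-1}.
$$
Choose $\lambda=cA^{-1/(s-1)}$ so that the right side is at most $1/2$. This is allowed when $A$ is below a constant. By Cauchy–Schwarz and (5),
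$$
\tfrac14\le\mathbb E|S^*\phi_\omega|^2\;\mathbb E|\phi_\omega(\mathbf X)|^2\le CN\lambda^{-D}\|S\|_{HS}^2 .
$$
Thus
$$
N\|S\|_{HS}^2\ge cA^{-D/(s-1)}. \tag{7}
$$
Finally, $\mathrm{Pred}(\hat F)^2\ge\mathbb E\|S\boldsymbol\varepsilon\|^2=\sigma^2\|S\|_{HS}^2$. Take $A=\mathrm{Expl}(\hat F)$. ∎

*Proof of Corollary 2.* The map
$$
q_N(F)=\sup_{\mathbf x,\tilde{\mathbf x}}|attr_2(\mathbf x,\tilde{\mathbf x}|S_NF(\mathbf X)-F)|
$$
is a continuous seminorm on the Banach space $C^s(\Omega)$. By Jensen's inequality, it is at most the expected error in the statement. The assumption gives $N\|S_N\|_{HS}^2=O(\lambda_0^D)$, so (7) shows that $\sup_{\mathcal F}q_N$ is at least of order $\lambda_0^{1-s}$. The seminorms $N^aq_N$ are therefore not uniformly bounded, and the Banach–Steinhaus theorem applies. ∎

### A.3 Learned Hyperparameters

A selection rule might choose a very noisy model on the rare occasions when its noise happens to be small. The next lemma limits this possibility.

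**Lemma 2 (Noisy or nearly low rank).** *Let $S:\mathbb R^N\to L^2(\Omega)$ be linear, and let $t,\varrho>0$. At least one of the following holds.*

*(i) For every $f\in L^2(\Omega)$, $\ \mathbb P(\|S\boldsymbol\varepsilon-f\|^2\le t)\le e^{-\varrho}$.*

*(ii) $S=R+S'$, where $\operatorname{rank}R\le8\varrho$ and $\sigma^2\|S'\|_{HS}^2\le4t$.*

*Proof.* Let $s_j$ be the singular values of $S$, and put $w_j=2\varrho\sigma^2s_j^2/t$. A Gaussian integral in each singular direction gives
$$
\mathbb E\exp\big(-\varrho\|S\boldsymbol\varepsilon-f\|^2/t\big)\le\prod_j(1+w_j)^{-1/2}\le\exp\Big(-\tfrac14\sum_j\min\{w_j,1\}\Big).
$$
If $\sum_j\min\{w_j,1\}\ge8\varrho$, Markov's inequality gives (i). Otherwise, let $R$ collect the singular directions with $w_j>1$. There are fewer than $8\varrho$ of them, and the remaining $w_j$ sum to less than $8\varrho$. This is (ii). ∎

**Lemma 3 (Sign vectors near a subspace).** *Let $\mathcal A\subset\mathbb R^K$ be an affine subspace of dimension at most $K/25$. At most $2^{K/2}$ vectors in $\{-1,1\}^K$ lie within $\ell^1$ distance $K/100$ of $\mathcal A$.*

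*Proof.* Assign the sign $+1$ to zero. Any $\dim\mathcal A+1$ coordinates satisfy a nontrivial affine relation on $\mathcal A$, and this excludes one sign pattern on those coordinates. By Sauer's lemma (Sauer, 1972), the points of $\mathcal A$ have at most $2^{Kh_2(1/25)}$ sign patterns, where $h_2$ is the binary entropy.

A sign vector within distance $K/100$ of a point differs from that point's pattern in at most $K/100$ places. This multiplies the count by at most $2^{Kh_2(1/100)}$. Finally, $h_2(1/25)+h_2(1/100)<1/2$. ∎

**Lemma 4 (Lower bound at one resolution).** *There is a constant $c_2>0$ with the following property. Let a $b$-bit learner have $\mathrm{Pred}\le P$ and $\mathrm{Expl}\le A$. Suppose that $C\le\lambda\le N^{1/D}$,*
$$
NP^2\le c_2\lambda^D,\qquad A\lambda^{s-1}\log N\le c_2,
$$
*and that $K=\lfloor c_2A^{-2}\lambda^{D+1-2s}/\log N\rfloor$ satisfies $1\le K\le c_2\lambda^D$. Then $b\ge K/20000-2$.*

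*Proof.* Let $\omega_1,\dots,\omega_K$ be independent copies of $\omega$, and write $\phi_k=\phi_{\omega_k}$. Let $\boldsymbol\zeta$ be an independent uniform vector in $\{-1,1\}^K$. Draw the data from
$$
F=\alpha\sum_{k=1}^K\zeta_k\phi_k,\qquad\alpha=LA\lambda^{-(D+1)/2}.
$$
The constant $L$ will be large, and $c_2$ will be small depending on $L$. Call an index $\theta$ *successful* if
$$
\|\hat F_\theta-F\|^2\le10P^2\qquad\text{and}\qquad\sum_{k}\big|\alpha^{-1}\langle\hat F_\theta,\phi_k\rangle-\zeta_k\big|\le K/200 . \tag{8}
$$
We show that $\hat\theta$ is likely to be successful, while each fixed $\theta$ is very unlikely to be.

*Step 1: $F$ belongs to $\mathcal F$.* Fix $\mathbf x$ and $|\gamma|\le\lceil s\rceil$. By Lemma 1(i), the variables $\lambda^{-|\gamma|}\zeta_k\partial^\gamma\phi_k(\mathbf x)$ are independent and centered, have variance at most $C$, and are bounded by $C\lambda^{(D-1)/2}$. Their sum is $N^C$-Lipschitz in $\mathbf x$. Apply Bernstein's inequality on a grid of polynomial size, and then (4). With probability at least $1-1/N$,
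$$
\|F\|_{C^s}\le C\alpha\lambda^s\big(\sqrt{K\log N}+\lambda^{(D-1)/2}\log N\big)\le CL(\sqrt{c_2}+c_2)\le1 .
$$

*Step 2: the selected index is successful with probability at least $1/2$.* By Markov's inequality, the probability that $F\in\mathcal F$ and the first condition in (8) fails for $\hat\theta$ is at most $1/10$. By (6),
$$
\mathbb E\Big[\mathbf 1\{F\in\mathcal F\}\sum_k\alpha^{-1}|\langle\hat F_{\hat\theta}-F,\phi_k\rangle|\Big]\le CK/L .
$$
Moreover, $\alpha^{-1}\langle F,\phi_k\rangle-\zeta_k=\sum_{j\ne k}\zeta_j\langle\phi_j,\phi_k\rangle$. By Lemma 1(ii), its second moment is at most $CK\lambda^{-D}\le Cc_2$. Hence
$$
\mathbb E\sum_k|\alpha^{-1}\langle F,\phi_k\rangle-\zeta_k|\le C\sqrt{c_2}\,K .
$$
For large $L$ and small $c_2$, each of the two random sums exceeds $K/400$ with probability at most $1/10$. The total probability of failure is at most $3/10+1/N$.

*Step 3: a fixed index is successful with probability at most $2e^{-K/20000}$.* Write $\hat F_\theta=g+S\mathbf y$. Apply Lemma 2 with $t=10P^2$ and $\varrho=K/800$. In case (i), we condition on $F$ and find that the first condition in (8) has probability at most $e^{-K/800}$.

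In case (ii), $S=R+S'$ with $\operatorname{rank}R\le K/100$ and $\|S'\|_{HS}^2\le CP^2$. Then
$$
\big[\alpha^{-1}\langle\hat F_\theta,\phi_k\rangle\big]_k=\mathbf u+\mathbf u'+\mathbf M\boldsymbol\zeta,
$$
where
$$
u_k=\alpha^{-1}\langle g+S\boldsymbol\varepsilon,\phi_k\rangle,\qquad u_k'=\alpha^{-1}\langle RF(\mathbf X),\phi_k\rangle,\qquad M_{kj}=(S'^*\phi_k)^\top\phi_j(\mathbf X).
$$
The vector $\mathbf u$ and the matrix $\mathbf M$ do not depend on $\boldsymbol\zeta$. The vector $\mathbf u'$ lies in a subspace of dimension at most $K/100$ that depends only on the $\omega_k$.

Call $k$ *bad* if $|S'^*\phi_k|^2$ or $|\phi_k(\mathbf X)|^2$ exceeds $400$ times its expectation. These events are independent across $k$, and each has probability at most $1/200$. By Hoeffding's inequality, at most $K/100$ indices are bad, except with probability $e^{-K/20000}$. Assume from now on that this bound holds.

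Let $\mathbf M_0$ be $\mathbf M$ with its bad rows and columns set to zero. Then $\mathbf M-\mathbf M_0$ has rank at most $2K/100$. The nuclear norm of a product is at most the product of the Hilbert–Schmidt norms, so (5) gives
$$
\|\mathbf M_0\|_*\le\Big(\sum_{k\text{ good}}|S'^*\phi_k|^2\Big)^{1/2}\Big(\sum_{j\text{ good}}|\phi_j(\mathbf X)|^2\Big)^{1/2}\le CK\sqrt{NP^2\lambda^{-D}}\le\frac K{20000}
$$
for small $c_2$. At most $K/100$ singular values of $\mathbf M_0$ can exceed $1/200$. Consequently $\mathbf M=\mathbf M_1+\mathbf M_2$, where $\operatorname{rank}\mathbf M_1\le3K/100$ and $\|\mathbf M_2\|_{op}\le1/200$. In particular, $|\mathbf M_2\boldsymbol\zeta|_1\le K/200$.

The second condition in (8) now places $\boldsymbol\zeta$ within $\ell^1$ distance $K/100$ of an affine subspace of dimension at most $K/25$. This subspace is determined by $\boldsymbol\varepsilon$ and the $\omega_k$, which are independent of $\boldsymbol\zeta$. By Lemma 3, the conditional probability of this event is at most $2^{-K/2}$. This completes Step 3.

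A union bound over the list gives $1/2\le2^{b+1}e^{-K/20000}$, which proves the lemma. ∎

*Proof of Theorem 2(a).* The assumptions on $P$ and $A$ give $\lambda_P\ge\lambda_0$ and $\lambda_A\le\lambda_1$. For every $\lambda\ge\lambda_P$,
$$
A^{-2}\lambda^{1-2s}\le\lambda_1^{2s-2}\lambda_0^{1-2s}=N^{-(D+1)/((2s+D)(2s+D-1))}. \tag{9}
$$
Set
$$
\lambda'=c_2^{-1/D}\lambda_P,\qquad\lambda''=\big(c_2/(A\log N)\big)^{1/(s-1)}.
$$
For large $N$ we have $\lambda_P\le\lambda'\le\lambda''\le\lambda_A$. Both $\lambda'$ and $\lambda''$ satisfy the two displayed conditions of Lemma 4. By (9), $K\le c_2\lambda^D$ for both choices. Also $K\ge\lambda^{D-1}$, because $A^{-1}\ge\lambda^{s-1}\log N/c_2$.

Lemma 4 therefore gives $b\ge cA^{-2}\lambda^{D+1-2s}/\log N$ for $\lambda\in\{\lambda',\lambda''\}$. The larger of the two bounds is at least $B/(\log N)^C$. ∎

### A.4 The Phase Diagram

*Proof of Corollary 1.* For $P=N^{-p}$ and $A=N^{-a}$, condition (3) says that $\lambda_A\le\lambda_P$. In this case, apply Theorem 1(b) with $\lambda=\max\{\lambda_0,\lambda_A\}$, which is at most $\min\{\lambda_1,\lambda_P\}$.

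If (3) fails, then $\lambda_A/\lambda_P$ is a positive power of $N$, and $B=N^{\beta(p,a)}$. For necessity, apply Theorem 2(a) with $P=N^{-p+\delta}$ and $A=N^{-a+\delta}$, and let $\delta\to0$. For sufficiency, apply Theorem 2(b) with $P=N^{-p}$ and $A=(\log N/N)^a$. ∎

## Appendix B. Derivations for Specific Models

This appendix proves Theorems 1(b) and 2(b). The design is regular, and all resolutions are powers of two not exceeding $\lambda_1\le N^{1/(D+1)}$. We abbreviate $\Pi_{V_\lambda}$ to $\Pi_\lambda$ and $\Pi_VF(\mathbf X)$ to $\Pi_VF$.

### B.1 Spline Kernels

We use the following standard facts (Schumaker, 2007). The B-spline basis $(B_j)$ of $V_\lambda$ has at most $C\lambda^D$ elements. They are nonnegative, sum to one, and have supports of diameter at most $C/\lambda$ with bounded overlap. They satisfy $\|\partial^\gamma B_j\|_\infty\le C\lambda^{|\gamma|}$ for $|\gamma|\le2$, and $\|\sum_jc_jB_j\|^2\asymp\lambda^{-D}\sum_jc_j^2$. Every $F\in\mathcal F$ has an approximation $F^\circ\in V_\lambda$ with $\|\partial^\gamma(F-F^\circ)\|_\infty\le C\lambda^{|\gamma|-s}$ for $|\gamma|\le1$.

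**Lemma 5 (Spline projections).** *For $F\in\mathcal F$ and $H\in V_\lambda$:*

*(i) $\|\partial^\gamma(\Pi_\lambda F-F)\|_\infty\le C\lambda^{|\gamma|-s}$ for $|\gamma|\le1$;*

*(ii) $\|\partial^\gamma H\|_\infty\le C\lambda^{|\gamma|+D/2}\|H\|_N$ for $|\gamma|\le2$;*

*(iii) $|attr_i(\mathbf x,\tilde{\mathbf x}|H)|\le C\lambda^{(D+1)/2}\|H\|_N$ for all $\mathbf x,\tilde{\mathbf x},i$.*

*Proof.* The matrix $\mathbf G=[\lambda^D\langle B_j,B_{j'}\rangle_N]$ has its spectrum in $[1/C,C]$. Its entries vanish when the multi-indices $j,j'$ are more than a constant distance apart. In the series $\mathbf G^{-1}=C^{-1}\sum_{l\ge0}(\mathbf I-\mathbf G/C)^l$, term $l$ has norm at most $(1-C^{-2})^l$ and has $O((l+1)^D)$ nonzero entries per row. The absolute row sums of $\mathbf G^{-1}$ are therefore bounded.

Each support contains at most $CN\lambda^{-D}$ design points. To see this, apply regularity to the sum of the B-splines that meet the support, which equals one there. It follows that the coefficients of $\Pi_\lambda(F-F^\circ)$ are at most $C\lambda^{-s}$ in absolute value. Since $\Pi_\lambda F^\circ=F^\circ$, this proves (i).

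For $H=\sum_jc_jB_j$, regularity gives $|\mathbf c|\le C\lambda^{D/2}\|H\|_N$, and (ii) follows. A segment meets at most $C\lambda$ supports, each in length at most $C/\lambda$. Thus at most $C\lambda$ B-splines have a nonzero attribution, and each such attribution is at most $C$. Cauchy–Schwarz proves (iii). ∎

For any fixed subspace $V\subset V_\lambda$, part (iii) shows that each attribution of $\Pi_V\boldsymbol\varepsilon$ is centered Gaussian, with
$$
\operatorname{Var}\big(attr_i(\mathbf x,\tilde{\mathbf x}|\Pi_V\boldsymbol\varepsilon)\big)\le C\lambda^{D+1}/N. \tag{10}
$$
Likewise, (i) and (ii) show that $\partial^\gamma\Pi_\lambda\mathbf y$ has pointwise error at most $C\lambda^{|\gamma|}(\lambda^{-s}+\sqrt{\lambda^D/N})$ for $|\gamma|\le1$, as used in Section 4.3.

The factor $N/(N+\sigma^2)$ in (2) changes the fit by at most $C\|\mathbf y\|_N/N$ in $L^2$. It changes every attribution by at most $C\|\mathbf y\|_N/\sqrt N$. Both changes are smaller than the risks we consider, so we omit this factor below.

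*Proof of Theorem 1(b).* Round $\lambda$ down to a power of two and use the kernel $k_{V_\lambda}$. By Lemma 5(i), regularity and (10),
$$
\mathrm{Pred}^2\le C(\lambda^{-2s}+\lambda^D/N),\qquad\sup r\le C\big(\lambda^{1-s}+\sqrt{\lambda^{D+1}/N}\big).
$$
For $\lambda\in[\lambda_0,\lambda_1]$, these are at most $C\lambda^D/N$ and $C\lambda^{1-s}$, respectively. ∎

### B.2 A Learned Kernel

*Proof of Theorem 2(b), with zero prior mean.* Let $\lambda_-\le\lambda_+$ be $\lambda_P$ and $\lambda_A$ rounded down to powers of two. The *levels* are the powers of two in $(\lambda_-,\lambda_+]$, and there are at most $J=\lceil\log_2N\rceil$ of them. For each level, let $W_\lambda$ be the orthogonal complement of $V_{\lambda/2}$ in $V_\lambda$ for $\langle\cdot,\cdot\rangle_N$. Put
$$
F_\lambda=\Pi_\lambda F-\Pi_{\lambda/2}F\in W_\lambda .
$$
By Lemma 5(i), $\|F_\lambda\|_N\le C\lambda^{-s}$.

Let $\mathcal L$ be the set of functionals $attr_i(\mathbf x,\tilde{\mathbf x}|\cdot)$ with $\mathbf x,\tilde{\mathbf x}$ on a grid of spacing $N^{-2}$. It has at most $N^C$ elements. By Lemma 5(ii), the attributions of $H\in V_{\lambda_+}$ are $CN\|H\|_N$-Lipschitz in the pair. Hence
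$$
\sup_{\mathbf x,\tilde{\mathbf x},i}|attr_i(\mathbf x,\tilde{\mathbf x}|H)|\le\max_{\ell\in\mathcal L}|\ell(H)|+C\|H\|_N/N. \tag{11}
$$
Let $\psi_{\lambda,\ell}\in W_\lambda$ represent $\ell$ on $W_\lambda$ for $\langle\cdot,\cdot\rangle_N$. By Lemma 5(iii), $\|\psi_{\lambda,\ell}\|_N\le R_\lambda:=C\lambda^{(D+1)/2}$.

*The list.* Put $K_\lambda=\lceil C_3J^2A^{-2}\lambda^{D+1-2s}\rceil$, with $C_3$ large. An index $\theta$ specifies at most $K_\lambda$ elements of $\mathcal L$ at each level. Let $V^\theta$ be the span of $V_{\lambda_-}$ and the corresponding functions $\psi_{\lambda,\ell}$. We use the kernel $k_{V^\theta}$ and write $\Pi^\theta=\Pi_{V^\theta}$.

Since $\sum_\lambda K_\lambda\le CJ^3B$, the list requires $b\le CB(\log N)^4$ bits. By (9) and the bound $\lambda_A^{D-1}\le\lambda_1^{D-1}\le N^{-c}\lambda_0^D$, we have $B\le N^{-c}\lambda_P^D$. Therefore
$$
b+\dim V^\theta\le C\lambda_P^D. \tag{12}
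$$

*The rule.* Choose $\hat\theta$ to minimize
$$
\Delta(\theta)=\max_{\ell\in\mathcal L}\big|\ell(\Pi_{\lambda_+}\mathbf y-\Pi^\theta\mathbf y)\big| .
$$

*A good index exists.* Fix $F$ and a level, and start with $U=\{0\}$. While some $\ell\in\mathcal L$ has $|\ell(F_\lambda-\Pi_UF_\lambda)|>A/J$, add $\psi_{\lambda,\ell}$ to $U$. Each step reduces $\|F_\lambda-\Pi_UF_\lambda\|_N^2$ by at least $A^2/(JR_\lambda)^2$. The initial value is at most $C\lambda^{-2s}$, so the process stops after fewer than $K_\lambda$ steps.

Doing this at each level gives an index $\theta^*$ that depends on $F$ but not on the noise. The levels are orthogonal, so summing over them gives $|\ell(\Pi_{\lambda_+}F-\Pi^{\theta^*}F)|\le A$ for all $\ell\in\mathcal L$. The operator $\Pi_{\lambda_+}-\Pi^{\theta^*}$ is the projection onto a fixed subspace of $V_{\lambda_+}$. By (10) and the Gaussian maximal inequality,
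$$
\mathbb E\Delta(\hat\theta)\le\mathbb E\Delta(\theta^*)\le A+C\sqrt{\lambda_+^{D+1}\log N/N}\le CA .
$$
The last step uses $A\ge(\log N/N)^{a^*}$.

*Attribution risk.* The same maximal inequality gives $\mathbb E\max_\ell|\ell(\Pi_{\lambda_+}\boldsymbol\varepsilon)|\le CA$. Thus $H=\Pi^{\hat\theta}\mathbf y-\Pi_{\lambda_+}F$ satisfies $\mathbb E\max_\ell|\ell(H)|\le CA$, and also $\mathbb E\|H\|_N\le C$. By (11), the same bound $CA$ holds for the supremum over all pairs. By Lemma 5(i), every attribution of $\Pi_{\lambda_+}F-F$ is at most $C\lambda_+^{1-s}\le CA$.

*Prediction risk.* Since $V_{\lambda_-}\subset V^\theta\subset V_{\lambda_+}$, every $\theta$ satisfies
$$
\|\Pi^\theta F-\Pi_{\lambda_+}F\|_N\le\|\Pi_{\lambda_-}F-\Pi_{\lambda_+}F\|_N\le C\lambda_-^{-s}.
$$
The variable $N\|\Pi^\theta\boldsymbol\varepsilon\|_N^2/\sigma^2$ is chi-squared with $d=\dim V^\theta$ degrees of freedom. From $\mathbb Ee^{\chi^2_d/4}=2^{d/2}$ and (12), we obtain $\mathbb E\max_\theta\|\Pi^\theta\boldsymbol\varepsilon\|_N^2\le C\lambda_P^D/N$. Regularity and Lemma 5(i) now give
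$$
\mathrm{Pred}^2\le C(\lambda_P^{-2s}+\lambda_P^D/N)\le CP^2,
$$
because $\lambda_P\ge\lambda_0$. ∎

### B.3 A Learned Mean Function

The preceding rule searches the whole list. We now replace it by a greedy procedure, keeping the same notation.

*Proof of Theorem 2(b), in polynomial time.* Put $\delta_\lambda=A/J+C_4R_\lambda\sqrt{\log N/N}$, so that $\sum_\lambda\delta_\lambda\le CA$. For large $C_4$, the event
$$
\mathcal E=\big\{|\langle\psi_{\lambda,\ell},\boldsymbol\varepsilon\rangle_N|\le\delta_\lambda\text{ for all }\lambda,\ell\big\}
$$
has probability at least $1-N^{-10}$.

At each level, start with $m_\lambda=0$ and perform at most $K_\lambda$ steps. In each step, look for $\ell$ with $|\langle\psi_{\lambda,\ell},\mathbf y-m_\lambda\rangle_N|>2\delta_\lambda$. If there is none, stop. Otherwise, add $\pm\delta_\lambda R_\lambda^{-2}\psi_{\lambda,\ell}$ to $m_\lambda$, using the sign of this inner product.

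On $\mathcal E$, the quantity $\ell(F_\lambda-m_\lambda)$ has the same sign and exceeds $\delta_\lambda$ in absolute value. Each step therefore reduces $\|F_\lambda-m_\lambda\|_N^2$ by at least $\delta_\lambda^2/R_\lambda^2\ge A^2/(JR_\lambda)^2$. The procedure stops before its limit, and at that point
$$
\max_\ell|\ell(F_\lambda-m_\lambda)|\le3\delta_\lambda,\qquad\|F_\lambda-m_\lambda\|_N\le C\lambda^{-s}. \tag{13}
$$

Use the prior mean $m=\sum_\lambda m_\lambda$ and the fixed kernel $k_{V_{\lambda_-}}$. Recording the steps takes at most $CB(\log N)^4$ bits. Since $m$ is orthogonal to $V_{\lambda_-}$, the posterior mean is $\hat F=m+\Pi_{\lambda_-}\mathbf y$, up to the omitted factor. Hence
$$
\hat F-\Pi_{\lambda_+}F=\Pi_{\lambda_-}\boldsymbol\varepsilon+\sum_\lambda(m_\lambda-F_\lambda).
$$
On $\mathcal E$, the two risk bounds follow from (10), (11), (13), regularity and Lemma 5(i), as in Section B.2. The step limits ensure that $\|m\|_N\le CN$ in all cases, so the complement of $\mathcal E$ contributes negligibly. For fixed $D$, the size of $\mathcal L$, the dimensions of the spaces and the number of steps are all polynomial in $N$. ∎
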